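\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\ws}{\overline{\mathbf w}^*}
\newcommand{\Fb}{\overline F}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qn}{\|\mathbf Q\|_\diamond}

\begin{document}
\title{Distributed Optimization with Streaming Data:\\ The Exact Cost of Propagation Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that learns from streaming data must follow the minimizer of a temporally weighted average of its losses while communicating only $E$ times between arrivals. For smooth, strongly convex losses whose minimizers have norm at most $C$, Ul Abrar, Michelusi, and Larsson bounded the tracking error $\TE(t)$ of decentralized gradient descent (DGD) and diffusion, under uniform weights, by an $\mathcal O(1/t)$ term plus a bias floor. Under the same assumptions, we remove the floor and find the best possible coefficient of $1/t$. On every connected graph with $N$ agents and in every dimension $d\ge N+3$, the minimax value of $\limsup_t t\,\TE(t)$ is exactly $r_\kappa\Gamma C$. Here $r_\kappa$ is an explicit function of the condition number, and $\Gamma^2$ is the value of a semidefinite program determined by $E$ and the graph distances. For every $d\ge3$ the formula is correct within a factor $\sqrt{(d-2)/(d-1)}$, and its analogue for a single agent is exact. The same constant governs discounted and windowed weights as their memory grows, and for arbitrary weights we find each agent's minimax error within an absolute factor. The lower bounds allow unlimited messages and computation. The constant is nevertheless approached with messages of bounded length and, for long memory, a small fraction of the gradient evaluations of DGD. Our messages are exponentially long in $d$ in general, and polynomially long when the Hessians are Lipschitz.
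\end{abstract}

\section{Introduction}
In sensing, control, and distributed learning, data are often collected continuously at many locations. The model that best fits these data changes with each arrival, and the agents can exchange only a few messages before it changes again. Their performance is measured by the \emph{tracking error} (TE), the distance from their estimates to the current optimizer.

Ul Abrar, Michelusi, and Larsson \cite{AML} model the objective as a temporally weighted average of all observed losses. They analyze decentralized gradient descent (DGD) and diffusion with step size $\eta$ and $E$ iterations per arrival. If $\beta_t$ is the weight of the newest sample, their Theorems 1--3 bound the TE, for small $\eta$ and after a transient, by a lag of order $\beta_t/(\eta E)$ plus a bias of order $\eta$. The bias remains even under uniform weights, where $\beta_t=1/t$. Balancing the two terms gives order $\sqrt{\beta_t}$.

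These bounds combine several effects: the bias of the iteration, its slow convergence, and the time a new sample needs to influence distant agents. Only the last is clearly unavoidable. This leads to our question: \emph{What is the smallest tracking error achievable with $E$ rounds per arrival, and does anything other than propagation delay contribute to it?}

We show that, to first order in $\beta_t$, nothing else contributes, and we compute the contribution of the delay. The reason is specific to streaming data. Almost all the weight lies on old samples, so the agents can describe the objective near its minimizer in advance. What remains is to estimate one vector, the sum of the gradients of the most recent samples. That estimation problem has an exact solution.

\subsection{Related Work}
The temporal-weighting model was introduced for one agent in \cite{AML1} and extended to networks in \cite{AML2,AML}. Under generic drift conditions, decentralized tracking has been analyzed for ADMM \cite{LR} and for gradient tracking \cite{YXL}. The bound of \cite[Thm.~2]{YXL} already has no bias floor. Per agent, it is of order at least $\kappa^2/(1-\lambda)^2$ times the minimizer drift, where $\kappa$ is the condition number and $1-\lambda$ the spectral gap. In the streaming model we reduce the multiplier of the worst-case drift to $\mathcal O(1/(E\sqrt{1-\lambda}))$, and then identify the exact coefficient. For a single agent with one gradient per step, \cite{MBD} proves a lower bound of order $\sqrt\kappa$ times the drift. We avoid this factor too, because our agents work in a fixed dimension and may query individual stored samples.

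Limits imposed by the spread of information have been studied for averaging in open systems \cite{MH} and for decentralized decision-making \cite{CSMS}. Our estimation problem is a static team problem, for which linear rules and semidefinite programs are familiar tools \cite{Radner,Gattami}. Hendrickx and Rabbat \cite{HR} showed that replacing one of $n$ summands moves the minimizer by $\mathcal O(\kappa^{3/2}/n)$. The sharp bound on the norm of that minimizer is due to Zamani, Glineur, and Hendrickx \cite{ZGH}.

We also borrow four techniques: subsampled gradient differences around an anchor \cite{JZ}, transmission of residues when a sum is known to be small \cite{KM,LD}, Chebyshev averaging \cite{Scaman}, and Gaussian rounding of semidefinite programs to low rank \cite{BOV}. To our knowledge, no earlier work determines the minimax tracking error of the model in \cite{AML}.

\subsection{Contributions and Organization}
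\begin{itemize}
\item For every non-increasing kernel, every $E\ge1$, and every $\delta>0$, we give a method with $\TE(t)\le(r_\kappa\Gamma+\delta)C\beta_t+\mathcal O(\beta_t^2)$ (Theorem~\ref{thm:up}). Its message length does not grow with $t$.
\item We prove a matching lower bound for all methods, using only quadratic losses (Theorem~\ref{thm:low}). This gives the minimax constant for the four weighting rules of \cite{AML} (Corollary~\ref{cor}).
\item For arbitrary weights and at every time, we determine each agent's minimax error within a factor of $24$ (Theorem~\ref{thm:all}).
\end{itemize}
Sections~\ref{sec:model} and~\ref{sec:weights} set up the model and the weights. Section~\ref{sec:alg} gives the method, Section~\ref{sec:analysis} the guarantees, and Section~\ref{sec:num} two evaluations of the constants. Section~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

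\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\e_1,\dots,\e_d$ is the standard basis. We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. An $\varepsilon$-net of a ball is a finite subset that comes within $\varepsilon$ of each of its points. A ball of radius $R$ in $\mathbb R^d$ has one with at most $(1+2R/\varepsilon)^d$ points.

\section{System Model and Problem Formulation}\label{sec:model}
There are $N\ge2$ agents on a connected undirected graph of diameter $D$. At time $t\ge1$, agent $n$ receives a loss $\ell_{n,t}:\mathbb R^d\to\mathbb R$. Given weights $a_i(t)\ge0$ with $\sum_{i=1}^ta_i(t)=1$, the target is
\begin{equation}
\ws_t=\arg\min_\w\Fb_t(\w),\qquad \Fb_t(\w)=\sum_{i=1}^t\frac{a_i(t)}N\sum_{p=1}^N\ell_{p,i}(\w).
\end{equation}
After each arrival there are $E$ synchronous rounds of communication between neighbors, and then agent $n$ outputs $\w_{n,t}$. A \emph{method} is any rule, possibly randomized, by which each agent forms its messages and outputs from its own losses and the messages it has received. The graph, the weights, and the constants in the assumptions below are known to all agents. The stream of losses is fixed in advance.

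Information travels one hop per round. Put $K=\lceil D/E\rceil-1$ and $\mathcal J=[N]\times[K]$. At time $t$, the index $j=(p,k)\in\mathcal J$ denotes the sample $\ell_{p,t-k+1}$. The samples \emph{hidden} from agent $n$, and their normalized number, are
\begin{equation}
\mathcal H_n=\{(p,k)\in\mathcal J:\operatorname{dist}(n,p)>kE\},\qquad
\tau_n=\frac{|\mathcal H_n|}N=\frac1N\sum_{p=1}^N\Big(\Big\lceil\frac{\operatorname{dist}(n,p)}E\Big\rceil-1\Big)_+ .
\end{equation}
No method can make $\w_{n,t}$ depend on a hidden sample. Conversely, suppose that a message is \emph{flooded} when a sample arrives, meaning that each agent forwards it once, in the round after first receiving it. Then it reaches $n$ by time $t$ unless the sample is hidden.

\section{Temporal Weights for Streaming Losses}\label{sec:weights}
Except in Theorem~\ref{thm:all}, the weights come from a non-increasing \emph{kernel} $1=g_0\ge g_1\ge\dots\ge0$:
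\begin{equation}
a_i(t)=\beta_tg_{t-i},\qquad \beta_t=\Big(\sum_{k=0}^{t-1}g_k\Big)^{-1},\qquad\beta_\infty=\lim_{t\to\infty}\beta_t .
\end{equation}
The four rules treated in \cite{AML}, with discount $\gamma\in(0,1)$ and window $m$, are as follows.
\begin{center}
\begin{tabular}{lll}
Rule & $g_k$ & $\beta_\infty$\\\hline
Uniform & $1$ & $0$, with $\beta_t=1/t$\\
Discounted & $\gamma^k$ & $1-\gamma$\\
Windowed-uniform & $1$ for $k<m$, then $0$ & $1/m$\\
Windowed-discounted & $\gamma^k$ for $k<m$, then $0$ & $(1-\gamma)/(1-\gamma^m)$
\end{tabular}
\end{center}
For every kernel, $a_i(t)$ and $\beta_t$ are non-increasing in $t\ge i$, while $t\beta_t$ is non-decreasing and at least $1$. Setting $a_i(s)=0$ for $i>s$, we therefore have, for $1\le s\le t$,
\begin{equation}\label{eq:tv}
\beta_t\le\beta_s\le\frac ts\beta_t,\qquad \sum_{i=1}^t|a_i(t)-a_i(s)|=2\sum_{i=s+1}^ta_i(t)\le2(t-s)\beta_t .
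\end{equation}
Let $m_t$ be the number of indices $i$ with $a_i(t)>0$. For general losses, DGD and diffusion evaluate $Em_t$ sample gradients per agent at time $t$.

\section{Algorithm and Performance Metrics}\label{sec:alg}
The agents share a slowly moving anchor. They tabulate the gradient of the old data near the anchor and correct the table as news of recent samples arrives. The correction is specified by a matrix in
\begin{equation}
\mathcal Q=\{\vv Q\in\mathbb R^{[N]\times\mathcal J}:\ Q_{nj}=1/N\text{ whenever }j\in\mathcal H_n\}.
\end{equation}
Row $n$ of $\vv Q$ lists the coefficients that agent $n$ leaves out of the recent sum. Hidden samples must be left out entirely. The other entries are free, so that visible samples can stand in for hidden ones.

The remaining parameters are an even integer $T\ge2(K+1)$, a ball $\mathcal B$ centered at the origin, positive numbers $\eta,\sigma,R,\varepsilon$, a batch size $b$, an odd modulus $P$, and an $\varepsilon$-net $\mathcal V_0$ of the ball of radius $R$ about the origin. They are chosen in Section~\ref{sec:analysis}.

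A \emph{stage} starts at the end of each time $s\in\{T,2T,\dots\}$ and lasts $2T$ steps, so consecutive stages overlap. It has an anchor $\z=\z_s\in\mathcal B$ known to all agents, with $\z_T=\vv0$, and a grid $\mathcal V=\z+\beta_s\mathcal V_0$.

To \emph{average} vectors in this stage, each agent rounds the coordinates of its vector to integer multiples of $\varepsilon\beta_s/\sqrt d$ and floods these integers modulo $P$. Every agent adds the residues, takes the representative in $(-P/2,P/2)$, and multiplies by $\varepsilon\beta_s/(N\sqrt d)$. A stage has three parts.

\emph{1) Old samples.} Agent $p$ draws $I_1,\dots,I_b$ independently from the distribution $(a_i(s))_{i\le s}$. Spreading the work evenly over the first $T/2$ steps, it computes
\begin{align}
&\sum_{i\le s}a_i(t)\nabla\ell_{p,i}(\z)&&\text{for }t=s\text{ and for }s+T<t\le s+2T,\label{eq:old}\\
&\frac1b\sum_{l=1}^b\big(\nabla\ell_{p,I_l}(\vv v)-\nabla\ell_{p,I_l}(\z)\big)&&\text{for }\vv v\in\mathcal V.\label{eq:table}
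\end{align}
The next $T/2$ steps contain at least $D$ rounds. In them the network averages \eqref{eq:old} and \eqref{eq:table}, obtaining $\widehat{\vv o}_t$ and $\widehat{\bm\Delta}(\vv v)$. The next anchor is
\begin{equation}\label{eq:anchor}
\z_{s+T}=\operatorname{proj}_{\mathcal B}(\z_s-\eta\,\widehat{\vv o}_s).
\end{equation}

\emph{2) New samples.} Define the centered gradient $\x_{p,i}(\w)=\nabla\ell_{p,i}(\w)-\sigma\w$. On each arrival $i\in(s,s+2T]$, agent $p$ rounds the coordinates of $\x_{p,i}(\z)$ to multiples of $\varepsilon/\sqrt d$ and floods the result $\widehat\x_{p,i}$.

\emph{3) Output.} At time $t\in(s+T,s+2T]$, agent $n$ computes
\begin{align}
\widehat{\vv g}_{n,t}&=\widehat{\vv o}_t+\sum_{i=s+1}^t\frac{a_i(t)}N\sum_{p=1}^N(\sigma\z+\widehat\x_{p,i})-\sum_{(p,k)\in\mathcal J}Q_{n,(p,k)}\,a_{t-k+1}(t)\,\widehat\x_{p,t-k+1},\label{eq:g}\\
\w_{n,t}&\in\arg\min_{\vv v\in\mathcal V}\|\widehat{\vv g}_{n,t}+\widehat{\bm\Delta}(\vv v)\|.\label{eq:out}
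\end{align}
Every hidden sample cancels in \eqref{eq:g}, so the agent has all the data it needs. For $t\le2T$ the output is $\vv0$.

We measure performance by
\begin{equation}
\TE_n(t)=\big(\EE\|\w_{n,t}-\ws_t\|^2\big)^{1/2},\qquad \TE(t)=\Big(\sum_{n=1}^N\TE_n(t)^2\Big)^{1/2},\qquad \mathrm{ATE}=\limsup_{t\to\infty}\TE(t).
\end{equation}
The expectation is over the randomness of the method only. For deterministic methods, $\TE$ and $\mathrm{ATE}$ are the metrics of \cite{AML}.

\section{Tracking Error Analysis}\label{sec:analysis}
We use the two assumptions of \cite{AML}, and call losses and streams that satisfy them \emph{admissible}.
\begin{Ass}
Each $\ell_{n,t}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{Ass}
\begin{Ass}
The minimizer of each $\ell_{n,t}$ has norm at most $C$.
\end{Ass}
Let $\kappa=L/\mu$. Replacing $\ell(\w)$ by $\ell(C\w)/(\mu C^2)$ reduces the problem to $\mu=C=1$, $L=\kappa$, and divides all errors by $C$. The method, the lemmas, and the proofs use these units. The theorems are stated in the original units.

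\subsection{The influence of one sample}
Define
\begin{equation}\label{eq:r}
\rho=\frac{\kappa+1}{2\sqrt\kappa},\qquad r=r_\kappa=\max_{0\le\xi\le1}\Big\{\rho(\kappa-1)\sqrt{\xi(1-\xi)}+\sqrt{1+\xi(\kappa^2-1)}\Big\}.
\end{equation}
Let $\xi_*$ be a maximizer, $\sigma=1+\xi_*(\kappa-1)$, and $\mathcal B=\{\w:\|\w\|\le\rho\}$. For $\kappa>1$ the maximized function is strictly concave and increases on $[0,1/2]$, so $\xi_*\ge1/2$ is unique. Thus $(\kappa+1)/2\le\sigma\le\kappa$. Also $\rho\le\kappa\le r\le\kappa+\rho(\kappa-1)/2$, with $r_1=1$ and $r_\kappa\sim\kappa^{3/2}/4$ as $\kappa\to\infty$.

\begin{lemma}\label{lem:geo}
(a) The minimizer of any convex combination of admissible losses lies in $\mathcal B$.

(b) Every admissible $\ell$ satisfies $\|\nabla\ell(\w)-\sigma\w\|\le r$ on $\mathcal B$.

(c) Let $d\ge3$ and let $\bm\Pi$ be the orthogonal projection onto $\mathcal U=\operatorname{span}(\e_3,\dots,\e_d)$. There are admissible quadratics $\ell_\pm$ such that $\ell_++\ell_-$ is minimized at $\rho\e_1$, $\bm\Pi\nabla\ell_\pm(\rho\e_1)=\vv0$, and both Hessians act as the identity on $\mathcal U$. For each unit $\vv u\in\mathcal U$ there is an admissible quadratic $\ell_{\vv u}$ with $\bm\Pi\nabla\ell_{\vv u}(\rho\e_1)=r\vv u$.
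\end{lemma}
Part (a) is the weighted form of \cite[Thm.~5.1]{ZGH}. Part (c) says that a sample can push with the full strength $r$ in directions where the objective has the least curvature.

\subsection{The network constant}
For $\vv Q\in\mathcal Q$ define
\begin{equation}\label{eq:Gamma}
\qn=\sup_{\|\x_j\|\le1}\Big(\sum_{n=1}^N\Big\|\sum_{j\in\mathcal J}Q_{nj}\x_j\Big\|^2\Big)^{1/2},\qquad\Gamma=\min_{\vv Q\in\mathcal Q}\qn,
\end{equation}
where the $\x_j$ range over Euclidean spaces of any dimension. If $K=0$, then $\Gamma=0$. Passing to Gram matrices gives $\qn^2=\max\{\operatorname{tr}(\vv{QXQ}^\top):\vv X\succeq0,\ X_{jj}\le1\}$. By semidefinite duality,
\[
\Gamma^2=\min\Big\{\sum_j\nu_j:\ \vv Q\in\mathcal Q,\ \begin{bmatrix}\operatorname{diag}(\bm\nu)&\vv Q^\top\\\vv Q&\vv I\end{bmatrix}\succeq0\Big\}.
\]
Let $\vv Q^\circ\in\mathcal Q$ be the matrix whose free entries are zero.

\begin{prop}\label{prop:G}
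We have $\Gamma=0$ if and only if $E\ge D$, and $\Gamma\le(\sum_n\tau_n^2)^{1/2}\le K\sqrt N$. Let $\vv M$ be a symmetric mixing matrix on the graph, with $\vv M\vv1=\vv1$ and eigenvalues $1>\lambda_2\ge\dots\ge\lambda_N$, and put $\chi=(1-\lambda_N)/(1-\lambda_2)$. Then
\[
\Gamma\le\frac{2\sqrt N}{e^{2E/\sqrt\chi}-1}\le\frac{\sqrt{N\chi}}E .
\]
\end{prop}

The constant $\Gamma$ is the worst-case error of the best linear rules for estimating a sum from its visible terms. The next lemma limits what nonlinear rules can gain. Set
\[
\theta=1\ \text{ if }d\ge N+3,\qquad \theta=\sqrt{\frac{d-2}{d-1}}\ \text{ if }3\le d<N+3 .
\]
\begin{lemma}\label{lem:team}
Let $d\ge3$. There are random unit vectors $(\vv u_j)_{j\in\mathcal J}$ in $\mathcal U$ with the following property. Put $\overline{\vv u}=\frac1N\sum_j\vv u_j$. If each $\widehat{\vv u}_n$ is a function of $(\vv u_j)_{j\notin\mathcal H_n}$ and of independent randomness, then $\sum_n\EE\|\widehat{\vv u}_n-\overline{\vv u}\|^2\ge\theta^2\Gamma^2$.
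\end{lemma}

\subsection{Anchor error and drift}
Given $T$, $\vv Q$, and $\varepsilon\le1$, choose
\begin{equation}\label{eq:par}
\eta=\frac1\kappa,\qquad R=(11\kappa^2T+\qn)\,r,\qquad b=\Big\lceil\frac{|\mathcal V_0|\kappa^2R^2}{\varepsilon^2}\Big\rceil,
\end{equation}
and let $P$ be the least odd integer above $N(2\kappa R\sqrt d/\varepsilon+1)$. None of these depends on $t$ or on the kernel.

\begin{lemma}\label{lem:anchor}
For $s\le t$, we have $\|\ws_t-\ws_s\|\le2r(t-s)\beta_t$. In every stage, $\|\z_s-\ws_s\|\le7\kappa^2Tr\beta_s$, and each average is recovered with error at most $\varepsilon\beta_s$.
\end{lemma}
The anchor is only a coarse tracker. Its error determines the size of the table but does not enter the leading constant.

\subsection{Tracking error guarantees}
\begin{theorem}\label{thm:up}
Fix $E\ge1$ and $\delta\in(0,1)$. There are constants $A$ and $B$, independent of $t$, the kernel, and the stream, for which the following holds. With $\vv Q$ optimal in \eqref{eq:Gamma} and suitable $T$ and $\varepsilon$, the method of Section~\ref{sec:alg} satisfies, for every admissible stream and all $t\ge1$,
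\begin{equation}\label{eq:up}
\TE(t)\le C\big[(r_\kappa\Gamma+\delta)\beta_t+A\beta_t^2\big].
\end{equation}
With $\vv Q=\vv Q^\circ$ it satisfies $\TE_n(t)\le C[(r_\kappa\tau_n+\delta)\beta_t+A\beta_t^2]$ for all $n$. Each link carries at most $B$ bits per round, and each agent evaluates at most $\delta m_t+B$ sample gradients at time $t$. The constant $A$ is polynomial in $N$, $\kappa$, and $1/\delta$, and does not depend on $d$.
\end{theorem}
The grid makes $B$ exponential in $d$. With one more degree of smoothness, which quadratic losses and regularized logistic losses with bounded features possess, $d+1$ points suffice.

\begin{prop}\label{prop:smooth}
Suppose also that the losses have $L_2$-Lipschitz Hessians. Then a deterministic method meets the error and resource bounds of Theorem~\ref{thm:up}, with $B$ polynomial in $N,d,1/\delta,\log\kappa$ and $A$ polynomial in $N,d,1/\delta,\kappa,L_2C/\mu$.
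\end{prop}

The converse places no limit on messages or computation.

\begin{theorem}\label{thm:low}
Let $d\ge3$. There is a constant $A'$, depending only on $\kappa$, $N$, and $K$, such that for every kernel and every method some admissible stream of quadratic losses gives
\begin{equation}\label{eq:low}
\limsup_{t\to\infty}\frac{\TE(t)}{\beta_t}\ge C\big[\theta r_\kappa\Gamma-A'(\beta_\infty+1-g_K)\big].
\end{equation}
For each agent $n$, the same holds with $\TE_n$ in place of $\TE$ and $\tau_n$ in place of $\theta\Gamma$.
\end{theorem}

All four rules of Section~\ref{sec:weights} satisfy $1-g_K\le K\beta_\infty$. Indeed, $1-\gamma^K\le K(1-\gamma)$, and a window $m\le K$ forces $\beta_\infty\ge1/K$. Since $A$ and $A'$ do not depend on the kernel and $\delta$ is arbitrary, the two theorems give our main result.

\begin{corollary}\label{cor}
Let $d\ge N+3$. Take infima over methods and suprema over admissible streams. Under uniform weights,
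\begin{equation}
\inf\,\sup\,\limsup_{t\to\infty}\ t\,\TE(t)=r_\kappa\Gamma C .
\end{equation}
Under discounted, windowed-uniform, and windowed-discounted weights,
\begin{equation}
\inf\,\sup\ \mathrm{ATE}=\big(r_\kappa\Gamma+o(1)\big)C\beta_\infty\qquad\text{as }\beta_\infty\to0 .
\end{equation}
For $3\le d<N+3$, the coefficient lies between $\theta r_\kappa\Gamma$ and $r_\kappa\Gamma$. For the error of a single agent $n$, both equalities hold for all $d\ge3$ with $\tau_n$ in place of $\Gamma$.
\end{corollary}
For fixed $E$, the orders $t^{-1/2}$, $\sqrt{1-\gamma}$, and $m^{-1/2}$ obtained by tuning $\eta$ in \cite{AML} thus become $1/t$, $1-\gamma$, and $1/m$, with the optimal coefficient. The coefficient is a product of a factor for the losses and a factor for the network.

\subsubsection*{Arbitrary weights}
When the memory is short, the term $A\beta_t^2$ dominates \eqref{eq:up}. The next result covers that case. Define the weight hidden from agent $n$ and a saturating function of it:
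\[
\omega_n(t)=\frac1N\sum_{(p,k)\in\mathcal H_n,\ k\le t}a_{t-k+1}(t),\qquad\psi(\omega)=\frac{r_\kappa\,\omega}{1+(\kappa-1)\omega/2}.
\]
\begin{theorem}\label{thm:all}
Let the weights be any nonnegative numbers with $\sum_ia_i(t)=1$.

(a) For each $\delta>0$, a deterministic method achieves $\TE_n(t)\le C[\psi(\omega_n(t))+\delta]$ for all $n$, all $t$, and all admissible streams. Its bits per round and gradient evaluations per step are bounded independently of $t$.

(b) Let $d\ge4$. For every method, agent $n$, and time $t$, some admissible stream gives $\TE_n(t)\ge C\psi(\omega_n(t))/24$. For kernel weights, a single stream gives $\limsup_t\TE_n(t)\ge C\lim_t\psi(\omega_n(t))/24$.
\end{theorem}

\begin{remark}
For fixed $\gamma$ or $m$, \cite[Remark~1]{AML} guarantees $\mathrm{ATE}\le\epsilon$ with $E=\Theta(\epsilon^{-1}\ln(1/\epsilon))$ rounds. By Theorem~\ref{thm:all}, $E=D$ rounds suffice for every $\epsilon$, with messages that lengthen as $\epsilon$ decreases. If $E<D$ and $d\ge4$, all methods share a positive floor.
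\end{remark}

\section{Numerical Illustration}\label{sec:num}
We evaluate the constants in two cases. No simulations are reported.

The experiments in \cite{AML} use $N=50$, $d=100$, $\kappa=10$, and $\eta\mu=10^{-3}$, so $d\ge N+3$. For DGD with $E=5$, the coefficient of $1-\gamma$ in \cite[Thm.~2]{AML} is $4\kappa^{3/2}\frac{\alpha}{1-\alpha}\sqrt NC\approx2.5\times10^4\sqrt NC$, where $\alpha=(1-\eta\mu)^E$, and the bias is additional. Since $r_{10}\approx15.57$, the optimal coefficient is at most $15.6\,(\lceil D/5\rceil-1)\sqrt NC$. This compares only leading coefficients as $\gamma\to1$.

Next take a star with $q=N-1\ge2$ leaves and $E=1$. Let $\vv s$ be the sum of the leaves' vectors in \eqref{eq:Gamma}. The center sees everything. If leaf $n$ estimates $\vv s$ by $\frac q2\x_n$, the total squared error is $\frac{q^2}4\sum_n\|\x_n\|^2\le q^3/4$. Conversely, give the leaves unit vectors with pairwise inner products $(q/2-1)/(q-1)$ and the center an orthogonal vector. Then $\vv s$ is at distance $q/2$ from the span of what any leaf sees. Hence $\Gamma=q^{3/2}/(2N)$. For large $N$ this is about half of $\|\vv Q^\circ\|_\diamond=\sqrt q\,(q-1)/N$, so simply omitting the hidden samples is not optimal for the network.

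\section{Conclusion}\label{sec:concl}
To first order in the weight of a new sample, propagation delay is the only unavoidable source of tracking error, and its coefficient is $r_\kappa\Gamma C$. Several questions remain. For $3\le d<N+3$ our network-wide bounds differ by the factor $\theta$, and for $d\le2$ we prove only upper bounds. We have not optimized the constant $A$, which is large. Finally, we do not know whether messages of length polynomial in $d$ can attain the optimal coefficient without regularity of the Hessians.

\appendix
Throughout, $\mu=C=1$. We use one quoted result and one elementary estimate.

\begin{lemma}[Mean Hessian theorem {\cite{LM}}, {\cite[Lemma~5]{AML}}]\label{lem:mht}
If $f$ is $1$-strongly convex and $\kappa$-smooth, then for all $\x,\y$ there is a symmetric $\vv A$ with $\vv I\preceq\vv A\preceq\kappa\vv I$ and $\nabla f(\y)-\nabla f(\x)=\vv A(\y-\x)$.
\end{lemma}

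\begin{lemma}\label{lem:sel}
Let $f$ be $1$-strongly convex and $\kappa$-smooth with minimizer $\y$. Suppose that $\mathcal V$ contains a point within $h$ of $\y$, and that $\|\vv g(\vv v)-\nabla f(\vv v)\|\le e$ on $\mathcal V$. Then any minimizer $\widehat{\vv v}$ of $\|\vv g\|$ over $\mathcal V$ satisfies $\|\widehat{\vv v}-\y\|\le\kappa h+2e$.
\end{lemma}
\begin{proof}
If $\vv v$ is the point near $\y$, then $\|\widehat{\vv v}-\y\|\le\|\nabla f(\widehat{\vv v})\|\le\|\vv g(\vv v)\|+e\le\kappa h+2e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
By Lemma~\ref{lem:mht}, $\nabla\ell(\w)=\vv A(\w-\vv c)$, where $\|\vv c\|\le1$ and $\vv I\preceq\vv A\preceq\kappa\vv I$.

(a) Since $\vv A^2\preceq(\kappa+1)\vv A-\kappa\vv I$,
\[
\ip{\vv A\w}{\vv c}\le\frac{\|\vv A\w\|^2}{\kappa+1}+\frac{\kappa+1}4\le\ip{\vv A\w}\w-\frac\kappa{\kappa+1}(\|\w\|^2-\rho^2).
\]
Thus $\ip{\nabla\ell(\w)}\w>0$ outside $\mathcal B$, and convex combinations inherit this inequality.

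(b) On $[1,\kappa]\times[0,1]$ let
\[
h(\varsigma,\xi)=\rho\sqrt{(1-\xi)(\varsigma-1)^2+\xi(\kappa-\varsigma)^2}+\sqrt{1+\xi(\kappa^2-1)} .
\]
This function is continuous, convex in $\varsigma$, and concave in $\xi$, so it has a saddle point. For fixed $\xi$ its unique minimizer is $\varsigma=1+\xi(\kappa-1)$, and the minimum is the expression maximized in \eqref{eq:r}. Hence $\max_\xi h(\sigma,\xi)=r$.

For a unit vector $\vv u$, write $\ip{\vv u}{\vv{Au}}=1+\xi(\kappa-1)$ with $\xi\in[0,1]$. Bound the convex functions $(a-\sigma)^2$ and $a^2$ by their chords on $[1,\kappa]$ and apply these bounds to the eigenvalues of $\vv A$. For $\w\in\mathcal B$ this gives
\[
\ip{\vv u}{\nabla\ell(\w)-\sigma\w}\le\rho\|(\vv A-\sigma\vv I)\vv u\|+\|\vv{Au}\|\le h(\sigma,\xi)\le r .
\]

(c) For a unit $\vv v$ put $\vv A_{\vv v}=\vv I+(\kappa-1)\vv v\vv v^\top$. Let $\ell_\pm$ have Hessian $\vv A_\pm=\vv A_{\vv v_\pm}$, where $\vv v_\pm=(\e_1\pm\sqrt\kappa\,\e_2)/\sqrt{\kappa+1}$, and minimizer $\vv A_\pm\e_1/\sqrt\kappa$. We have $\ip{\e_1}{\vv A_\pm\e_1}=2\kappa/(\kappa+1)$ and $\|\vv A_\pm\e_1\|^2=\kappa$. So the minimizers are unit vectors, and the first coordinate of $\nabla\ell_\pm(\rho\e_1)$ is $2\kappa\rho/(\kappa+1)-\sqrt\kappa=0$. The second coordinates are opposite by symmetry, and the others vanish.

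Let $\ell_{\vv u}$ have Hessian $\vv A=\vv A_{\vv v}$, where $\vv v=\sqrt{1-\xi_*}\,\e_1+\sqrt{\xi_*}\,\vv u$, and minimizer $-\vv{Au}/\|\vv{Au}\|$. Its gradient at $\rho\e_1$ lies in $\operatorname{span}(\e_1,\vv u)$. The component along $\vv u$ is $\rho(\kappa-1)\sqrt{\xi_*(1-\xi_*)}+\|\vv{Au}\|=r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Orthonormal $\x_j$ give $\Gamma^2\ge\sum_n|\mathcal H_n|/N^2$, which is positive when $E<D$. The triangle inequality gives $\|\vv Q^\circ\|_\diamond^2\le\sum_n\tau_n^2\le NK^2$.

For each $k$, a scaled Chebyshev polynomial $p_k$ of degree at most $kE$ satisfies $p_k(1)=1$ and
\[
\max_{[\lambda_N,\lambda_2]}|p_k|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{kE}\le2e^{-2kE/\sqrt\chi}.
\]
(If $\chi=1$, take a linear polynomial.) The entries of $p_k(\vv M)$ vanish beyond distance $kE$. Therefore the matrix with blocks $\vv Q_k=\vv1\vv1^\top/N-p_k(\vv M)$ belongs to $\mathcal Q$, and $\qn\le\sqrt N\sum_k\|\vv Q_k\|\le2\sqrt N\sum_{k\ge1}e^{-2kE/\sqrt\chi}$.
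\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:team}]
The function $\operatorname{tr}(\vv{QXQ}^\top)$ is convex in $\vv Q$ and linear in $\vv X$, and $\vv X$ ranges over a compact convex set. By the minimax theorem, some feasible $\vv X$ has $\min_{\vv Q\in\mathcal Q}\operatorname{tr}(\vv{QXQ}^\top)=\Gamma^2$. Let $(\y_j)$ have Gram matrix $\vv X$, and put $\overline\y=\frac1N\sum_j\y_j$.

As row $n$ of $\vv Q$ varies, $\sum_jQ_{nj}\y_j$ runs through $\overline\y+\operatorname{span}\{\y_j:j\notin\mathcal H_n\}$. Let $\vv h_n$ be the shortest vector in this affine space. Then
\begin{equation}\label{eq:dual}
\ip{\vv h_n}{\y_j}=0\ \ (j\notin\mathcal H_n),\qquad\ip{\vv h_n}{\overline\y}=\|\vv h_n\|^2,\qquad\sum_n\|\vv h_n\|^2=\Gamma^2 .
\end{equation}
Project each $\y_j$ onto $\operatorname{span}(\vv h_1,\dots,\vv h_N)$, and add a multiple of one new orthogonal direction to bring its length to $1$. This preserves \eqref{eq:dual}. We may thus assume that all these vectors lie in $\mathbb R^{N+1}$ and that $\|\y_j\|=1$.

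$\bullet$ \emph{Case $d\ge N+3$.} Let $\vv O:\mathbb R^{N+1}\to\mathcal U$ be a uniformly random linear isometry, and let $\vv u_j=\vv O\y_j$. Fix $n$ with $\vv h_n\ne\vv0$. Composing $\vv O$ with the reflection across $\vv h_n^\perp$ preserves its law. By \eqref{eq:dual}, this leaves every $\vv u_j$ with $j\notin\mathcal H_n$ unchanged and moves $\overline{\vv u}$ by $2\|\vv h_n\|$. Hence $\EE\|\widehat{\vv u}_n-\overline{\vv u}\|^2\ge\|\vv h_n\|^2$.

$\bullet$ \emph{Case $3\le d<N+3$.} Put $q=d-2$. Let $\vv O:\mathbb R^{N+1}\to\mathcal U$ have independent standard Gaussian entries, and let $\vv u_j=\vv O\y_j/\|\vv O\y_j\|$. Write $c_q$ for the mean length of a standard Gaussian vector in $\mathbb R^q$. The vector $\vv{Oh}_n$ equals $\ip{\vv h_n}{\y_j}\vv O\y_j$ plus a centered vector independent of $\vv O\y_j$. Thus $\EE\ip{\vv u_j}{\vv{Oh}_n}=c_q\ip{\vv h_n}{\y_j}$.

By \eqref{eq:dual}, $\vv{Oh}_n$ is independent of $\widehat{\vv u}_n$, which we may assume square integrable. So $\EE\ip{\overline{\vv u}-\widehat{\vv u}_n}{\vv{Oh}_n}=c_q\|\vv h_n\|^2$. Since $\EE\|\vv{Oh}_n\|^2=q\|\vv h_n\|^2$, Cauchy--Schwarz gives $\EE\|\widehat{\vv u}_n-\overline{\vv u}\|^2\ge(c_q^2/q)\|\vv h_n\|^2$. The identity $c_qc_{q+1}=q$ and the bound $c_{q+1}^2\le q+1$ show that $c_q^2/q\ge q/(q+1)=\theta^2$.

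In both cases, summing over $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Both weight vectors sum to one, so
\[
\nabla\Fb_t(\ws_s)=\sum_{i\le t}\frac{a_i(t)-a_i(s)}N\sum_p\x_{p,i}(\ws_s).
\]
Lemma~\ref{lem:geo}, \eqref{eq:tv}, and strong convexity give the drift bound.

We prove the other claims together by induction over the stages. Let $\lambda=1-1/\kappa$ and $e_l=\|\z_{lT}-\ws_{lT}\|$, so that $e_1\le\rho$. An exact gradient step contracts by $\lambda$ (Lemma~\ref{lem:mht}), and the projection in \eqref{eq:anchor} is nonexpansive. If stage $l$ averages correctly, then
\[
e_{l+1}\le\lambda e_l+(\varepsilon+2Tr)\beta_{lT}\le\lambda e_l+3Tr\beta_{lT}.
\]
Suppose that all stages before $l$ average correctly. Unroll the recursion, using $\beta_{(l-k)T}\le(1+k)\beta_{lT}$ for $k<l$, $1/\beta_{lT}\le lT$, and $l\lambda^{l-1}\le\kappa$:
\[
\frac{e_l}{\beta_{lT}}\le\kappa T\rho+3Tr\sum_{k\ge1}(1+k)\lambda^{k-1}=\kappa T\rho+3Tr(\kappa+\kappa^2)\le7\kappa^2Tr .
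\]
Now let $s=lT$. Admissible gradients have norm at most $2\kappa\rho$ on $\mathcal B$. So the exact network mean of \eqref{eq:old} has norm at most
\[
\|\nabla\Fb_s(\z_s)\|+2\kappa\rho\sum_{i\le s}\big(a_i(s)-a_i(t)\big)\le\kappa e_l+4\kappa\rho T\beta_s\le\kappa R\beta_s .
\]
By smoothness, the mean of \eqref{eq:table} obeys the same bound for every draw. Each sum of rounded integers therefore has absolute value at most $N(\kappa R\sqrt d/\varepsilon+1/2)<P/2$, and is recovered from its residue. Only the rounding error remains, and it is at most $\varepsilon\beta_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Take $T=2\max\{K+1,\lceil1/\delta\rceil\}$, $\varepsilon=\delta/(9\sqrt NR)$, and $A=72\sqrt N\kappa RT$. For $t\le2T$ we have $\TE(t)\le\sqrt N\rho\le A\beta_t^2$. Otherwise let $s+T<t\le s+2T$ with $s$ the start of a stage, and write $\z=\z_s$ and $\beta=\beta_s$. By \eqref{eq:tv}, $\beta_t\le\beta\le3\beta_t$.

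$\bullet$ \emph{Leading term.} Define
\[
\bm\zeta_n=\sum_{(p,k)\in\mathcal J}Q_{n,(p,k)}\,a_{t-k+1}(t)\,\x_{p,t-k+1}(\z),\qquad f_n(\w)=\Fb_t(\w)-\ip{\bm\zeta_n}\w ,
\]
and let $\y_n$ minimize $f_n$. Strong convexity gives $\|\y_n-\ws_t\|\le\|\bm\zeta_n\|$. Since $\|a_i(t)\x_{p,i}(\z)\|\le r\beta_t$,
\begin{equation}\label{eq:lead}
\Big(\sum_n\|\y_n-\ws_t\|^2\Big)^{1/2}\le r\qn\beta_t .
\end{equation}
For $\vv Q=\vv Q^\circ$ we also have $\|\y_n-\ws_t\|\le r\tau_n\beta_t$. By Lemma~\ref{lem:anchor}, $\|\y_n-\z\|\le(\qn+4T+7\kappa^2T)r\beta\le R\beta$. Hence $\mathcal V$ contains a point within $\varepsilon\beta$ of $\y_n$.

$\bullet$ \emph{Remaining terms.} Without rounding, \eqref{eq:g} would equal $\nabla f_n(\z)$. Adding the rounding errors of its three terms gives
\[
\|\widehat{\vv g}_{n,t}-\nabla f_n(\z)\|\le(1+2T+\qn)\varepsilon\beta\le R\varepsilon\beta .
\]
Let $\bm\Delta_t(\vv v)=\nabla\Fb_t(\vv v)-\nabla\Fb_t(\z)$, so that $\nabla f_n(\vv v)=\nabla f_n(\z)+\bm\Delta_t(\vv v)$. By \eqref{eq:tv} and smoothness, $\|\bm\Delta_t(\vv v)-\bm\Delta_s(\vv v)\|\le4\kappa RT\beta^2$ whenever $\|\vv v-\z\|\le R\beta$.

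Put $Z=\max_{\vv v\in\mathcal V}\|\widehat{\bm\Delta}(\vv v)-\bm\Delta_s(\vv v)\|$. The anchors do not depend on the random draws. The network mean of \eqref{eq:table} is thus unbiased for $\bm\Delta_s(\vv v)$, with mean squared error at most $\kappa^2R^2\beta^2/b$. Summing these errors over $\mathcal V$ and adding the rounding error gives $(\EE Z^2)^{1/2}\le2\varepsilon\beta$. Lemma~\ref{lem:sel}, applied to \eqref{eq:out}, yields
\begin{equation}\label{eq:rem}
\|\w_{n,t}-\y_n\|\le\kappa\varepsilon\beta+2\big(R\varepsilon\beta+4\kappa RT\beta^2+Z\big).
\end{equation}
Since $\kappa+4\le R$, the root mean square of the right side is at most
\[
3R\varepsilon\beta+8\kappa RT\beta^2\le(\delta\beta_t+A\beta_t^2)/\sqrt N .
\]
Combining this with the bounds on $\y_n-\ws_t$ proves both error estimates.

$\bullet$ \emph{Resources.} In one step an agent evaluates at most $\lceil2(m_s+b|\mathcal V_0|+b)/T\rceil$ gradients of old samples and two of the new sample. This is at most $\delta m_t$ plus a constant. In one stage it originates $3T+1+|\mathcal V_0|$ vectors. Each takes $\mathcal O(d\log P)$ bits, plus a label of bounded length giving its source, its position in the stage, and the stage number modulo $3$. Messages from at most three stages are in transit at once. So the load of a link is bounded independently of $t$.
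\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
In normalized units the Hessians are $L'$-Lipschitz, with $L'=L_2C/\mu$. Replace \eqref{eq:table} by the full sums $\sum_ia_i(s)(\nabla\ell_{p,i}(\vv v)-\nabla\ell_{p,i}(\z))$ at the $d$ points $\vv v=\z+\beta\e_l$, where $\beta=\beta_s$. Lemma~\ref{lem:anchor} is unaffected. Let $\mathcal V$ be the whole ball of radius $R\beta$ about $\z$, and extend the table linearly:
\[
\widehat{\bm\Delta}(\vv v)=\sum_{l=1}^d\frac{\ip{\vv v-\z}{\e_l}}\beta\,\widehat{\bm\Delta}(\z+\beta\e_l).
\]
Then \eqref{eq:out} is a least-squares problem on a ball. Comparing both $\widehat{\bm\Delta}(\vv v)$ and $\bm\Delta_s(\vv v)$ with $\nabla^2\Fb_s(\z)(\vv v-\z)$ gives
\[
Z\le\sqrt d\,R\,(\varepsilon\beta+L'\beta^2/2)+L'R^2\beta^2/2 .
\]
Inequality \eqref{eq:rem} now holds without its first term. Choose $\varepsilon=\delta/(12\sqrt{Nd}\,R)$ and $T=2\max\{K+1,\lceil(d+1)/\delta\rceil\}$. The error bounds follow with $A=9\sqrt N(8\kappa RT+L'\sqrt d\,R+L'R^2)$.

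An agent evaluates at most $\lceil2(d+1)m_t/T\rceil+2\le\delta m_t+3$ gradients per step and originates $3T+1+d$ vectors per stage. Since $K<N$ and $\qn\le K\sqrt N$, the constants are polynomial as stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Assume $K\ge1$, since otherwise there is nothing to prove. Constants in $\mathcal O(\cdot)$ depend only on $\kappa$, $N$, and $K$. We build the stream in segments.

Suppose that admissible quadratics have been fixed up to time $t_0$. Their total weight $\pi_t$ at time $t$ is at most $t_0\beta_tg_{t-t_0}$. It tends to zero, because either $\beta_t\to0$ or the kernel is summable. Take $t>t_0+K$ and put $\nu=\pi_t+\beta_t+1-g_K$.

First consider a reference continuation in which all agents receive $\ell_+$ at even times and $\ell_-$ at odd times. Let $\w^\circ$ be its minimizer at time $t$. The weights are monotone in $i$, so the total weights of $\ell_+$ and $\ell_-$ in the continuation differ by at most $\beta_t$. By Lemma~\ref{lem:geo}(c), the reference objective has gradient $\mathcal O(\nu)$ at $\rho\e_1$. Hence $\|\w^\circ-\rho\e_1\|=\mathcal O(\nu)$.

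Now replace each sample $j=(p,k)\in\mathcal J$ by $\ell_{\vv u_j}$, with $(\vv u_j)$ from Lemma~\ref{lem:team}. Denote the replaced loss by $\ell_j^\circ\in\{\ell_+,\ell_-\}$. The new objective is quadratic, with Hessian $\vv H$ say, so
\[
\ws_t-\w^\circ=-\vv H^{-1}\frac{\beta_t}N\sum_{j=(p,k)\in\mathcal J}g_{k-1}\big(\nabla\ell_{\vv u_j}-\nabla\ell_j^\circ\big)(\w^\circ).
\]
Let $\vv H_0=(\vv A_++\vv A_-)/2$. The replaced samples have weight at most $K\beta_t$, so $\|\vv H-\vv H_0\|=\mathcal O(\nu)$. Both matrices dominate $\vv I$, so their inverses also differ by $\mathcal O(\nu)$. Moreover, $\bm\Pi\vv H_0^{-1}=\bm\Pi$. Substitute $\vv H_0$ for $\vv H$, $\rho\e_1$ for $\w^\circ$, and $1$ for $g_{k-1}$. Lemma~\ref{lem:geo}(c) then gives, uniformly in $(\vv u_j)$,
\begin{equation}\label{eq:lin}
\bm\Pi(\ws_t-\w^\circ)=-r\beta_t\,\overline{\vv u}+\mathcal O(\nu\beta_t).
\end{equation}
The point $\w^\circ$ is not random. Thus $\widehat{\vv u}_n=-\bm\Pi(\w_{n,t}-\w^\circ)/(r\beta_t)$ depends only on $(\vv u_j)_{j\notin\mathcal H_n}$ and the randomness of the method. By Lemma~\ref{lem:team} and \eqref{eq:lin}, the root mean square of $\TE(t)/\beta_t$ over $(\vv u_j)$ is at least $\theta r\Gamma-A'\nu$. Some realization is at least this bad. Fix it and use the stream up to time $t$ as the next prefix. Later losses do not affect $\TE(t)$. Repeating the construction, with $t$ large enough that $\pi_t\to0$ along the segments, proves \eqref{eq:low}.

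For a single agent $n$, take $\vv u_j=\e_3$ for $j\notin\mathcal H_n$, and $\vv u_j=\pm\e_3$ with one common random sign for $j\in\mathcal H_n$. The two values of $\overline{\vv u}$ are $2\tau_n$ apart, so $\EE\|\widehat{\vv u}_n-\overline{\vv u}\|^2\ge\tau_n^2$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $\omega=\omega_n(t)$.

(a) Let $f$ be obtained from $\Fb_t$ by replacing every loss hidden from $n$ with the admissible loss $\sigma\|\w\|^2/2$. By Lemma~\ref{lem:geo}, its minimizer $\y$ lies in $\mathcal B$ and $\|\nabla f(\ws_t)\|\le r\omega$. Its modulus of strong convexity is at least $1-\omega+\sigma\omega\ge1+(\kappa-1)\omega/2$. Hence $\|\y-\ws_t\|\le\psi(\omega)$.

Let $\varepsilon=\delta/(\kappa+2)$. On each arrival, the agent evaluates the new gradient on a fixed $\varepsilon$-net of $\mathcal B$, rounds the values to accuracy $\varepsilon$, and floods them. The values are bounded, so this takes boundedly many bits. At time $t$, agent $n$ knows $\nabla f$ on the net within $\varepsilon$. By Lemma~\ref{lem:sel} it can output a point within $\delta$ of $\y$.

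(b) Assume $\omega>0$. We select hidden samples of total weight $\omega'$ with $\omega/4\le\omega'\le1/2$. If $\omega\le1/2$, select them all. Otherwise, note that each sample has weight at most $1/N\le1/2$. Select one hidden sample of weight at least $1/4$ if there is one, and if not, accumulate hidden samples until their weight first reaches $1/4$. In all cases $\psi(\omega')\ge\psi(\omega)/4$.

Every loss will have the form $\frac12(\w-\vv v)^\top\vv A_{\vv v}(\w-\vv v)$ with $\|\vv v\|=1$. Its gradient is $\w+((\kappa-1)\ip{\vv v}\w-\kappa)\vv v$. At each time at least two samples are unselected, namely those of $n$ and of a neighbor. Give the unselected samples
\[
\vv v=\kappa^{-1/2}\e_1+(1-1/\kappa)^{1/2}\vv f,
\]
where the unit vectors $\vv f\in\operatorname{span}(\e_3,\e_4)$ sum to zero at each time. Give the selected samples $\vv v=-(\e_1\pm\e_2)/\sqrt2$, with one common sign.

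Put $a=1+(1-\omega')(1-1/\kappa)$ and $c=(1-\omega')\sqrt\kappa$. At $\w=w_1\e_1+w_2\e_2$ the $\vv f$ terms cancel, and
\[
\nabla\Fb_t(\w)=(aw_1-c+x)\e_1+(w_2\pm x)\e_2,\qquad x=\omega'\Big(\frac{\kappa-1}2(w_1\pm w_2)+\frac\kappa{\sqrt2}\Big).
\]
The minimizer therefore has $w_1=(c-x)/a$ and $w_2=\mp x$, where
\[
x=\frac{\omega'\big((\kappa-1)c/(2a)+\kappa/\sqrt2\big)}{1+\omega'(\kappa-1)(1+1/a)/2}\ge\frac{\omega'r/3}{1+\omega'(\kappa-1)}\ge\frac{\psi(\omega')}6\ge\frac{\psi(\omega)}{24}.
\]
Here we used $a\ge1$, $c/a\ge\sqrt\kappa/3$, and $r\le\kappa+(\kappa-1)\sqrt\kappa/2$. The two signs give minimizers $2x$ apart, while the output of agent $n$ has the same law under both. So one of them gives $\TE_n(t)\ge x$.

For kernel weights, overwrite the start of both streams with any fixed admissible prefix. By Lemma~\ref{lem:geo}, each minimizer moves by at most $2r\pi_t$, which tends to zero. Concatenating segments as in the proof of Theorem~\ref{thm:low} gives a single stream.
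\end{proof}

\begin{thebibliography}{99}
\bibitem{AML} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Distributed optimization with streaming data: A temporal weighting perspective,'' arXiv:2608.09565, 2026.
\bibitem{AML1} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Time-varying optimization for streaming data via temporal weighting,'' arXiv:2510.13052, 2025.
\bibitem{AML2} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Decentralized time-varying optimization for streaming data via temporal weighting,'' arXiv:2605.06971, 2026.
\bibitem{LR} Q. Ling and A. Ribeiro, ``Decentralized dynamic optimization through the alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, 2014.
\bibitem{YXL} K. Yuan, W. Xu, and Q. Ling, ``Can primal methods outperform primal-dual methods in decentralized dynamic optimization?'' arXiv:2003.00816, 2020.
\bibitem{MBD} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
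\bibitem{MH} C. Monnoyer de Galland and J. M. Hendrickx, ``Lower bound performances for average consensus in open multi-agent systems,'' arXiv:1909.02475, 2019.
\bibitem{CSMS} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{Radner} R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, 1962.
\bibitem{Gattami} A. Gattami, ``Team decision problems with convex quadratic constraints,'' arXiv:1506.00777, 2015.
\bibitem{HR} J. M. Hendrickx and M. G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{Proc. IEEE CDC}, 2020.
\bibitem{ZGH} M. Zamani, F. Glineur, and J. M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' arXiv:2403.05467, 2024.
\bibitem{JZ} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
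\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{LD} Y. Lu and C. De Sa, ``Moniqua: Modulo quantized communication in decentralized SGD,'' in \emph{Proc. ICML}, 2020.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in \emph{Proc. ICALP}, 2010.
\bibitem{LM} E. G. Larsson and N. Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' \emph{IEEE Open J. Signal Process.}, 2025.
\end{thebibliography}
\end{document}
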